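# Kron elimination and aggregation classify the exact equivalents of DC microgrids with ZIP loads

Claude

*Autonomous unpublished manuscript*

**Abstract**—Controllers for DC microgrids are often analysed after the unactuated buses have been removed by Kron reduction, which presupposes linear loads. In this paper, we determine what can be removed exactly when the loads are nonlinear. We consider connected networks of RL lines with a capacitor at every bus. The loads are analytic and are either affine or outside an explicit exceptional family. This admits all constant impedance, current and power (ZIP) loads of either sign.

Two such microgrids, of any size and topology, have the same response at the actuated buses from a common terminal operating point if and only if they agree after two classical steps. These are Kron elimination of the linear buses and aggregation of the buses whose voltages move in fixed proportion. The parameters need not be generic. The McMillan degree of the resulting admittance matrix is the least order of any exact, locally Lipschitz state-space model. From a generic initial state, no nonlinear bus can be removed within this class of microgrids.

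If the lines are inductive and the loads are ZIP loads with a nonzero power part at every unactuated bus, the exact response at one bus determines the topology, parameters and voltages within that class, up to contracting an equitable partition. The results rest on a general theorem for linearly coupled scalar nodes with such nonlinearities: the set reachable from an equilibrium has nonempty interior in its affine hull.

## I. Introduction

The buses of a DC microgrid fall into two groups. At actuated buses, a distributed generation unit (DGU) regulates the injected current. At unactuated buses, loads and uncontrolled sources follow their own characteristics. Many control designs model only the first group [1], [2], and Kron reduction is the usual justification.

Malan, Jané-Soneira, Strehle and Hohmann [3] question this practice. They point out that the available reduction theory does not cover loads such as uncontrolled power sources, and that the eliminated voltages also need regulating. They therefore keep every unactuated bus in their model. This leaves open whether a better reduction could remove these buses, and how much the actuated buses reveal about them.

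*Literature Review:* Kron reduction of linear networks is treated in [4] and is carried to the time domain in [5], [6]. The other classical reduction step is Zhukov's aggregation of coherent buses [7, Ch. 14]. For static networks with nonlinear branches, [8] gives conditions for reducibility and [9] shows that three-terminal power-law networks can be incompressible. Algebraic constant power buses in AC networks are eliminated in [10].

On the inverse side, [11] identifies radial grids whose hidden buses have no injection, and [12] identifies static nonlinear functions on known acyclic graphs. The uniqueness results closest to ours are those of Boyd and Chua [13], for circuits with one nonlinearity, and of Albertini and Sontag [14], for recurrent neural networks with a common activation function and generic weights.

Equitable partitions are known to produce synchrony and exact aggregation [15], [16], and to obstruct controllability [17]. What is needed here is a converse, which excludes every other cancellation among arbitrarily many nonlinear buses. For linear networks this converse is false (see Section VI).

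*Main Contribution:* We prove the converse for connected RL networks with a capacitor at every bus and with analytic loads that are affine or non-exceptional (Definition 2). In detail, we obtain:

1. A theorem that, for linearly coupled scalar nodes with such nonlinearities, the set reachable from an equilibrium has nonempty interior in an invariant affine subspace (Theorem 5).
2. A proof that no microgrid with fewer nonlinear buses reproduces the response from a generic initial state (Theorem 9).
3. A complete invariant for the response from an equilibrium, formed by Kron elimination and aggregation (Theorem 11).
4. The least order of an exact model among all locally Lipschitz state-space models (Theorem 12).
5. An explicit description of all equivalent networks when the lines are inductive and every unactuated bus is nonlinear (Theorem 14).

These results concern exact responses. We make no claim about approximate reduction or about identification from noisy data.

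*Paper Organisation:* Section II develops the accessibility results. Section III states the model and the reduction problem. In Section IV, the buses of two equivalent microgrids are matched, and in Section V the exact reductions are classified. Section VI gives two examples and Section VII concludes.

*Notation and Preliminaries:* The vector of ones is $\mathbf 1$ and the unit vectors are $e_k$. An equilibrium is written $\hat x$ and a deviation $\tilde x=x-\hat x$. Analytic means real analytic. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$. Vector fields tangent to a submanifold are closed under this bracket. Primes denote derivatives, and a superscript $\circ$ marks the quantities of a second microgrid.

## II. Accessibility Preliminaries

In Section II-A we recall the local orbit of an analytic system. In Section II-B we determine this orbit for linearly coupled nonlinear nodes.

### A. Analytic Systems

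Consider

$$\dot x=F(x)+Bu, \tag{1}$$

where $F$ is analytic on a product $\mathcal X$ of open intervals. An *$\varepsilon$-input* is a piecewise constant input on $[0,\varepsilon]$ with $|u|\le\varepsilon$.

**Proposition 1** (Local orbit [18], [19]). *Through every $x_0\in\mathcal X$ there is a connected embedded analytic submanifold $\mathcal M$ to which $F$ and the columns of $B$ are tangent, with the following property. For every sufficiently small $\varepsilon$, the trajectories of $\varepsilon$-inputs from $x_0$ stay in $\mathcal M$ and cover a nonempty open subset of $\mathcal M$. The points of this subset can be reached with one fixed sequence of input values, whose durations depend continuously on the point.*

### B. Linearly Coupled Nonlinear Nodes

**Definition 2** (Exceptional function). *An analytic function $f$ is exceptional if $f''''=\mu f''$ for some constant $\mu$.*

The exceptional functions are the polynomials of degree at most three and the functions $c_0+c_1x+c_2e^{\omega x}+c_3e^{-\omega x}$ with $\omega$ real or imaginary. They enter through the following case of Lie's classification of vector fields on the line [20], which is proved in Appendix A.

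**Proposition 3** (Finite-dimensional algebras). *If $1$ and $f'$ lie in a finite-dimensional space of analytic functions that is closed under $[X,Y]=XY'-YX'$, then $f$ is exceptional.*

From now on, let

$$F(x)=A_0x+\big(f_k(x_k)\big)_k, \tag{2}$$

where each $f_k$ is either affine or non-exceptional. In the second case we call the coordinate $k$ *nonlinear*. The matrices $A_0$ and $B$ are arbitrary.

Let $\mathcal T$ be the space of constant vectors that are tangent to $\mathcal M$ at every point. It contains the columns of $B$. A coordinate is *moved* if it is nonzero for some vector of $\mathcal T$. Fix $b\in\mathcal T$ with $b_k\ne0$ for all moved $k$.

Two moved nonlinear coordinates $k,l$ belong to the same *class* if $x_k/b_k-x_l/b_l$ is constant on $\mathcal M$. For a class $K$, let $b_K=\sum_{k\in K}b_ke_k$. Every tangent vector is proportional to $b$ on each class. Therefore:

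$(\star)$ If a linear combination of tangent vectors, taken at any points of $\mathcal M$, is supported on the moved nonlinear coordinates, then it is a linear combination of the $b_K$.

**Proposition 4** (Constant directions). *For (1), (2) and any $x_0$:*

1. *$b_K\in\mathcal T$ for every class $K$.*
2. *$DF(x)\mathcal T\subseteq\mathcal T$ for every $x\in\mathcal M$.*
3. *$b_kf_k''(x_k)=b_lf_l''(x_l)$ on $\mathcal M$ whenever $k,l$ are in the same class.*

*Proof.* Rescale the coordinates so that $b_k=1$ for all moved $k$. Call a vector field *diagonal* if its $k$th component depends only on $x_k$. The fields

$$U=[b,F]=A_0b+\big(b_kf_k'(x_k)\big)_k,\qquad H=[b,U]=\big(b_k^2f_k''(x_k)\big)_k \tag{3}$$

are diagonal and tangent to $\mathcal M$. The tangency of $H$ gives 3).

Let $\mathfrak h$ be the Lie algebra of analytic diagonal fields that are tangent to $\mathcal M$ and supported on the moved nonlinear coordinates. It contains $H$ and is stable under brackets with $b$ and $U$. The bracket with $b$ differentiates each component.

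For a moved nonlinear $k$, let $\mathfrak h_k$ be the space of $k$th components. Then $\mathfrak h_k+\operatorname{span}\{1,U_k\}$ is a Lie algebra containing $1$ and $f_k'$. By Proposition 3, $\mathfrak h_k$ is infinite-dimensional.

For $k,l$ in different classes, consider the points of $\mathcal M$ at which

$$H_k(x_k)=H_l(x_l)\quad\text{and}\quad H_k'(x_k)=H_l'(x_l). \tag{4}$$

This closed set is nowhere dense. Otherwise (4) holds on all of $\mathcal M$ by analyticity, and differentiating the first identity gives $H_k'(x_k)(dx_k-dx_l)=0$ on $\mathcal M$. Here $H_k'=f_k'''\not\equiv0$ and $x_k$ is not constant on $\mathcal M$. Hence $x_k-x_l$ would be constant.

Fix $x\in\mathcal M$ outside these finitely many sets, and choose one representative from each class. We claim that the values of the fields of $\mathfrak h$ at $x$ are arbitrary on the representatives. If not, there is a relation

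$$\sum_{k\in\Gamma}\xi_kX_k(x_k)=0\qquad\text{for all }X\in\mathfrak h, \tag{5}$$

with $\xi_k\neq0$ on a minimal nonempty set $\Gamma$ of representatives. By minimality, the value vectors on $\Gamma$ fill the hyperplane $\xi^\perp$.

*Case $|\Gamma|=1$.* Applying (5) to all derivatives of $X$ gives $\mathfrak h_k=0$, a contradiction.

*Case $|\Gamma|=2$.* In the same way, $X_k(x_k+\lambda)=\rho X_l(x_l+\lambda)$ for all $X\in\mathfrak h$ and all small $\lambda$, with a fixed $\rho\ne0$. Applied to a bracket, this gives $(\rho^2-\rho)[X_l,Y_l]=0$. Linearly independent analytic functions have a nonzero Wronskian, so $\rho=1$. Then (4) holds at $x$, a contradiction.

*Case $|\Gamma|\ge3$.* Since $\mathfrak h_k$ is infinite-dimensional, some $X\in\mathfrak h$ is not identically zero on $\Gamma$ and has $X_k(x_k)=X_k'(x_k)=0$ for all $k\in\Gamma$. Let $r\ge2$ be the least order of vanishing of these components. Bracketing $X$ with any $Y\in\mathfrak h$ a total of $r$ times gives the values $Y_k(x_k)^rX_k^{(r)}(x_k)$ on $\Gamma$. By (5),

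$$\sum_{k\in\Gamma}\xi_kX_k^{(r)}(x_k)\,y_k^r=0\qquad\text{for all }y\in\xi^\perp. \tag{6}$$

Eliminate any one $y_k$ using $\xi^Ty=0$. At least two free variables remain, and only the term $y_k^r$ contains mixed monomials. Its coefficient therefore vanishes. This holds for every $k\in\Gamma$, contradicting the choice of $r$.

The claim follows. By $(\star)$, each $b_K$ is tangent to $\mathcal M$ at $x$. Such points are dense, which proves 1).

For 2), let $c\in\mathcal T$ and $x,y\in\mathcal M$. The field $[c,F]=DF(\cdot)c$ is tangent to $\mathcal M$. The difference $DF(y)c-DF(x)c$ is supported on the moved nonlinear coordinates, so it lies in $\mathcal T$ by $(\star)$ and 1). Hence $DF(x)c$ is tangent at every $y$. ∎

Extracting constant directions from iterated brackets goes back to work on polynomial systems [21]. Evaluating a Lie algebra at several points at once is used in ensemble control [22].

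**Theorem 5** (Flat reachable sets). *Consider (1), (2) with $x_0=0$ and $F(0)=0$, and let $A=DF(0)$. All trajectories from $0$ stay in $\mathcal T$, and $\mathcal M$ is open in $\mathcal T$. In particular, the states reached by $\varepsilon$-inputs have nonempty interior in $\mathcal T$. Moreover,*

$$F(x)-Ax\in\operatorname{span}\{b_K\}\qquad\text{for }x\in\mathcal T\cap\mathcal X, \tag{7}$$

*and $\mathcal T$ is the smallest $A$-invariant subspace containing the columns of $B$ and the vectors $b_K$.*

*Proof.* The flows of the constant fields show that $\mathcal M$ contains a neighbourhood of $0$ in $\mathcal T$. For $x$ in this neighbourhood, $F(x)-Ax$ is tangent to $\mathcal M$ by Proposition 4. It is supported on the moved nonlinear coordinates, since all unmoved coordinates of $x$ vanish. Thus $(\star)$ gives (7) near $0$, and analyticity extends it to the convex set $\mathcal T\cap\mathcal X$.

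Let $\mathcal T_0\subseteq\mathcal T$ be the smallest subspace in the statement. By (7), the trajectories from $0$ stay in $\mathcal T_0$. They cover an open subset of $\mathcal M$, so $\mathcal M\subseteq\mathcal T_0$ by analyticity. Hence $\mathcal T_0=\mathcal T$, and $\mathcal M$ is open in it. ∎

**Remark 1** (Quadratic nodes). Some nonlinearities must be excluded from Theorem 5. On $\mathbb R^4$, let

$$x^TQx=4(x_1-x_2)(x_3-x_4)-(x_1-x_3)(x_2-x_4).$$

Take $x_0=(0,1,2,3)^T$, $c=(0,1,4,9)^T$ and any $a$ with $a^TQx_0=1$. Set $A_0=(ac^T-ca^T)Q$, $f_k(x_k)=x_k^2$ and $B=\mathbf 1$. Then $x_0$ is an equilibrium, and the irreducible quadric $x^TQx=0$ through it is invariant. The brackets produce the fields $\mathbf 1$, $x$ and $(x_k^2)_k$, which are independent at $x_0$. The orbit is thus an open piece of a curved hypersurface. We do not claim that every exceptional function admits such an example.

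## III. Problem Description

We introduce the network in Section III-A and the reduction problem in Section III-B.

### A. DC Network

We use the bus and line model of [3], with the DGU currents as inputs. Let $E$ be the incidence matrix of the lines. A microgrid $\Sigma$ is described by

$$C_k\dot v_k=-I_k(v_k)-(Ei)_k+u_k,\qquad L_e\frac{di_e}{dt}=-R_ei_e+(E^Tv)_e. \tag{8}$$

The actuated buses form the set $\mathcal A$ and are called *terminals*. Their voltages are the outputs, and $u_k=0$ for $k\notin\mathcal A$. A bus that is actuated only part of the time may be counted as a terminal. The state $x$ consists of all bus voltages and the currents of the lines with $L_e>0$.

Every microgrid in this paper satisfies the following two assumptions.

**Assumption 1** (Network). *The network is connected, $\mathcal A\ne\emptyset$, $C_k>0$, $R_e>0$ and $L_e\ge0$. Parallel lines are allowed.*

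**Assumption 2** (Loads). *Each $I_k$ is analytic on an open voltage interval and is either affine or non-exceptional.*

We call a bus *linear* or *nonlinear* accordingly. The terminals and the nonlinear buses together form the set $\mathcal P$ of *ports*.

**Remark 2** (Admissible loads). The ZIP load

$$I_k(v)=g_kv+j_k+P_k/v,\qquad v>0, \tag{9}$$

is affine if $P_k=0$. Otherwise $I_k''''/I_k''=12/v^2$, so it is non-exceptional. Exponential loads $v^\alpha$ are admissible for $\alpha\ne2,3$. No signs are prescribed, so sources and non-passive loads are included. If a load changes its law below a critical voltage, as in [3], we work above that voltage.

### B. Reduction Problem

Fix a constant input $\hat u$ and write $u=\hat u+\tilde u$. Then (8) has the form (1), (2) with input $\tilde u$. Equilibria always refer to $\hat u$ and need not be stable.

**Definition 6** (Terminal equivalence). *Let $\Sigma$ and $\Sigma^\circ$ have the same terminals. Their states $x$ and $x^\circ$ are equivalent if, for some $\varepsilon>0$, every $\varepsilon$-input $\tilde u$ produces the same terminal voltages from both states.*

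An exact reduction replaces a microgrid by a smaller one with an equivalent state. Our objective is to describe all equivalent equilibria, with no prior relation between the sizes, topologies or parameters of the two microgrids.

## IV. Bus Matching

Section IV-A records a positivity property of the linearised network. In Section IV-B, we combine it with Proposition 4 to match the nonlinear buses of equivalent microgrids.

### A. Linearised Network

Let $A$ be the Jacobian of (8) at a state $x$, and let $C$, $R$, $L$ be the diagonal parameter matrices. The nodal admittance matrix is

$$Y(s)=sC+G+E(R+sL)^{-1}E^T,\qquad G=\operatorname{Diag}[I_k'(v_k)]. \tag{10}$$

We identify a voltage vector $w$ with the state $(w,0)$. Eliminating the currents shows that

$$\text{the voltage part of }(sI-A)^{-1}w\text{ is }Y(s)^{-1}Cw. \tag{11}$$

Fix a reference terminal $o\in\mathcal A$.

**Proposition 7** (High-frequency positivity). *All entries of $Y(s)^{-1}$ are positive for large real $s$. Furthermore,*

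$$[Y(s)^{-1}]_{ko}=\beta_ks^{-m_k}\big(1+O(1/s)\big),$$

*where $\beta_k>0$ and the integer $m_k$ do not depend on $x$.*

The proof is given in Appendix A. Define the normalised load curvature

$$\kappa_k(v)=\beta_kI_k''(v)/C_k. \tag{12}$$

It is zero at linear buses and non-constant at nonlinear buses.

### B. Equivalent Microgrids

Drive $\Sigma$ and $\Sigma^\circ$ with the same input. This *joint system* again has the form (1), (2).

**Proposition 8** (Matching). *Let $x$ and $x^\circ$ be equivalent, and let $\mathcal M$ and $\mathcal T$ belong to the joint system at $(x,x^\circ)$. Then $C_a=C_a^\circ$ for $a\in\mathcal A$, and the disjoint union of $\mathcal P$ and $\mathcal P^\circ$ splits into classes such that:*

1. *Each terminal forms a class with its copy, and is nonlinear exactly when its copy is.*
2. *Within a class $K$, the functions $v_k/\beta_k$ differ by constants on $\mathcal M$, and the functions $\kappa_k(v_k)$ coincide on $\mathcal M$. The vector $b_K=\sum_{k\in K}\beta_ke_k$ lies in $\mathcal T$.*
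3. *Every class contains ports of both microgrids.*

*Proof.* For each terminal $a$, the identity $v_a=v_a^\circ$ holds on an open subset of $\mathcal M$, and hence on $\mathcal M$. The input column $e_a/C_a+e_a^\circ/C_a^\circ$ is tangent, so $C_a=C_a^\circ$ and $e_a+e_a^\circ\in\mathcal T$.

By Proposition 4, $\mathcal T$ is invariant under the joint Jacobian and its resolvent. Apply the resolvent to the input column of $o$. By (11), $\mathcal T$ contains a vector with voltage parts $Y(s)^{-1}e_o$ and $Y^\circ(s)^{-1}e_o$ for every large $s$. By Proposition 7, all voltages are moved. Two voltages that are proportional on $\mathcal T$ must have the same exponent $m_k$, and their ratio is that of their $\beta_k$. Proposition 4 now gives 2) for the classes of nonlinear buses.

The vector $e_a+e_a^\circ$ moves no other bus, so no other bus shares a class with $a$ or its copy. Bracketing $F$ twice with this vector gives a tangent field. The loads at $a$ and its copy therefore have the same second derivative on $\mathcal M$. If both are linear, we declare the pair a class. This proves 1) and completes 2).

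Finally, suppose that a class $K$ lies in only one microgrid. By (11) and Proposition 7, the resolvent maps $b_K$ to a vector of $\mathcal T$ whose terminal voltages are positive in that microgrid and zero in the other. This contradicts $v_a=v_a^\circ$. ∎

**Theorem 9** (No removal from generic states). *For every microgrid $\Sigma$ there is an open dense set of states with the following property. Any microgrid that has a state equivalent to one of them has at least as many nonlinear buses as $\Sigma$.*

*Proof.* Take the states at which the numbers $\kappa_k(v_k)$ of the nonlinear buses are pairwise distinct. This set is open and dense, since the $\kappa_k$ are analytic and non-constant. By Proposition 8, the nonlinear buses of $\Sigma$ then lie in distinct classes, each of which contains a nonlinear bus of the other microgrid. ∎

A reduction valid for all initial conditions, as sought for linear networks in [5], [6], therefore cannot remove a single constant power bus within this model class. This holds even for symmetric networks.

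## V. Exact Reduction at an Equilibrium

From an equilibrium, some nonlinear buses can be merged. Section V-A identifies all such reductions, and Section V-B extends the comparison to general state-space models. Section V-C makes the result explicit in terms of the circuit.

### A. Normal Form

Let $Y(s)$ be evaluated at an equilibrium $\hat x$, and let

$$\psi_k(\tilde v_k)=I_k(\hat v_k+\tilde v_k)-I_k(\hat v_k)-I_k'(\hat v_k)\tilde v_k,\qquad k\in\mathcal P. \tag{13}$$

Kron elimination of the linear unactuated buses gives the Schur complement $Y_{\rm r}(s)$ of $Y(s)$ onto $\mathcal P$. Its inverse is the $\mathcal P\times\mathcal P$ block of $Y(s)^{-1}$.

Two ports are *coherent* if $\tilde v_k=c\,\tilde v_l$, with one constant $c$, along all trajectories from $\hat x$. By Theorem 5, it is enough to test $\varepsilon$-inputs.

Apply Theorem 5 and Proposition 8 to two copies of $\Sigma$ at $\hat x$. The resulting classes are the doubled coherence classes. Thus $c=\beta_k/\beta_l>0$, and each terminal is coherent only with itself. Moreover, the subspace $\mathcal T$ of $\Sigma$ contains $b_K$ for every coherence class $K$.

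**Definition 10** (Normal form). *Let $S$ have one row per port and one column per coherence class $K$, the column being a positive multiple of $b_K$. Scale it so that its entry is $1$ if $K$ is a terminal, and so that $\sum_{k\in K}C_kS_{kK}^2=1$ otherwise. The normal form of $(\Sigma,\hat x)$ is*

$$\bar Y(s)=S^TY_{\rm r}(s)S,\qquad\bar\psi(z)=S^T\psi(Sz), \tag{14}$$

*where $\bar\psi$ is considered near $z=0$.*

This is Kron elimination followed by Zhukov aggregation. In general, its circuit realisation may need ideal transformers and higher-order branches.

**Theorem 11** (Classification). *Two equilibria of microgrids with the same terminals are equivalent if and only if they have the same terminal voltages and, after renumbering the non-terminal classes, the same normal form.*

*Proof.* Suppose that the equilibria are equivalent. By Theorem 5, the joint subspace $\mathcal T$ is spanned by the deviations reached with $\varepsilon$-inputs. Each class of Proposition 8 is therefore the union of one coherence class of $\Sigma$ and one of $\Sigma^\circ$.

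Scale each joint vector $b_K$ so that its part in $\Sigma$ is a column of $S$, and collect the other parts in $S^\circ$. On $\mathcal T$, the port voltages are $Sz$ and $S^\circ z$ with a common vector $z$, and every $z$ occurs.

Write $C_{\mathcal P}$ for the diagonal matrix of port capacitances. By (11) and the invariance of $\mathcal T$ under the resolvent, there is a single matrix $M(s)$ with

$$Y_{\rm r}^{-1}C_{\mathcal P}S=SM,\qquad (Y^\circ_{\rm r})^{-1}C^\circ_{\mathcal P}S^\circ=S^\circ M. \tag{15}$$

By (7), there is a single map $\varphi$ with

$$\psi(Sz)=C_{\mathcal P}S\varphi(z),\qquad\psi^\circ(S^\circ z)=C^\circ_{\mathcal P}S^\circ\varphi(z). \tag{16}$$

Let $\bar C=S^TC_{\mathcal P}S$, which is positive and diagonal, and define $\bar C^\circ$ likewise. By (15),

$$\bar CM=S^TC_{\mathcal P}Y_{\rm r}^{-1}C_{\mathcal P}S.$$

This matrix is symmetric, with positive entries for large real $s$. The same is true of $\bar C^\circ M$. For every class $K$, it follows that

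$$\bar C_KM_{Ko}=C_oM_{oK}=C_o^\circ M_{oK}=\bar C_K^\circ M_{Ko}.$$

Hence $\bar C^\circ=\bar C$, so $S^\circ$ has the scaling required in Definition 10. Now (15) and (16) give

$$\bar Y=\bar CM^{-1}=\bar Y^\circ,\qquad\bar\psi=\bar C\varphi=\bar\psi^\circ. \tag{17}$$

For the converse, note that (15)–(17) hold for any single microgrid, by taking $\Sigma^\circ=\Sigma$. Variation of constants gives

$$\tilde v_{\mathcal P}=Y_{\rm r}^{-1}*\big(\tilde u-\psi(\tilde v_{\mathcal P})\big),$$

where $*$ denotes convolution with the impulse response. Since the terminals are singleton classes, $\tilde u=C_{\mathcal P}S\bar C^{-1}S^T\tilde u$. Substituting $\tilde v_{\mathcal P}=Sz$ and using (15)–(17) yields

$$z=\bar Y^{-1}*\big(S^T\tilde u-\bar\psi(z)\big). \tag{18}$$

Here $S^T\tilde u$ is the terminal input padded with zeros. The kernel is continuous and $\bar\psi$ is locally Lipschitz, so (18) has a unique local solution. Its terminal entries are the terminal voltage deviations. The normal form thus determines the response. ∎

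### B. Least Model Order

Theorem 11 compares microgrids with each other. We now admit any model

$$\dot\zeta=g(\zeta,\tilde u),\qquad v_{\mathcal A}=h(\zeta,\tilde u),\qquad\zeta(0)=\zeta_0\in\mathbb R^\nu, \tag{19}$$

with $g$ locally Lipschitz in $\zeta$. We call it *exact* if, for some $\varepsilon>0$, it reproduces the terminal voltages from $\hat x$ for all $\varepsilon$-inputs.

**Theorem 12** (Least order). *The least order $\nu$ of an exact model (19) is the McMillan degree $\delta$ of $\bar Y(s)^{-1}$.*

*Proof.* By (18), a minimal realisation of $\bar Y^{-1}$ in feedback with $\bar\psi$ is an exact model of order $\delta$.

For the lower bound, use deviation coordinates and let $\mathcal T$ belong to $\Sigma$. Let $\mathcal U\subseteq\mathcal T$ consist of the states $x$ for which the port voltages of $e^{At}x$ vanish identically. By Theorem 5, $\mathcal T$ is the controllable subspace of $A$ for the input vectors $b_K$, terminals included. With the scaling of $S$, the transfer matrix from these inputs to $z$ is $M=\bar Y^{-1}\bar C$. Hence $\dim\mathcal T/\mathcal U=\delta$.

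By Proposition 1 and Theorem 5, a nonempty open set $\mathcal O\subseteq\mathcal T$ is reached by $(\varepsilon/2)$-inputs with continuously varying durations. Applying the same inputs to (19) defines a continuous map $\Phi:\mathcal O\to\mathbb R^\nu$. If $\Phi(x)=\Phi(x^\circ)$, then $x$ and $x^\circ$ are equivalent states of $\Sigma$.

The voltages of distinct coherence classes vary independently on $\mathcal T$. At nonlinear buses, the $\kappa_k$ are analytic and non-constant. We can therefore shrink $\mathcal O$ until two conditions hold for these buses:

- Each $\kappa_k$ is injective on the range of $v_k$ over $\mathcal O$.
- The ranges of $\kappa_k(v_k)$ and $\kappa_l(v_l)$ over $\mathcal O$ are disjoint unless $k$ and $l$ are coherent.

Let $x,x^\circ\in\mathcal O$ be equivalent, and let $k$ be a nonlinear bus. Proposition 8 provides a nonlinear bus $l$ with $\kappa_k(v_k)=\kappa_l(v_l^\circ)$. Then $l$ is coherent with $k$. Since $x^\circ\in\mathcal T$, this gives $\kappa_l(v_l^\circ)=\kappa_k(v_k^\circ)$, and so $v_k=v_k^\circ$.

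For $\tilde u=0$, both trajectories stay in $\mathcal O$ and remain equivalent for a short time. All their port voltages coincide during this time. Their difference consequently follows the linear dynamics with zero port voltages, so $x-x^\circ\in\mathcal U$.

Thus $\Phi$ is injective on a $\delta$-dimensional slice of $\mathcal O$ complementary to $\mathcal U$. Invariance of domain gives $\nu\ge\delta$. ∎

When poles at infinity are counted, $\delta$ is also the McMillan degree of $\bar Y$ [23].

### C. Recovering the Circuit

We now assume that all lines are inductive and that all unactuated buses are nonlinear. Let $\mathcal L_\tau$ be the Laplacian, with weights $1/R_e$, of the lines with $L_e/R_e=\tau$. Then

$$Y_{\rm r}(s)=Y(s)=sC+G+\sum_\tau\frac{\mathcal L_\tau}{1+s\tau}. \tag{20}$$

Write $\tilde I_k(\tilde v)=I_k(\hat v_k+\tilde v)-I_k(\hat v_k)$ for the shifted loads, and $\mathbf 1_J$ for the indicator vector of a set $J$.

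**Definition 13** (Equitable partition). *A partition of the buses is equitable if the terminals are singletons and if the following depend only on the class of $k$: the function $\tilde I_k/C_k$ near zero, and the numbers $(\mathcal L_\tau\mathbf 1_J)_k/C_k$ for all $\tau$ and all classes $J$.*

The *contraction* along a partition merges each class into one bus and adds its capacitances and shifted loads. Lines within a class are deleted, and parallel lines with equal time constants are combined.

**Theorem 14** (Circuit identification). *Consider microgrids at equilibrium in which $L_e>0$ for all lines and every unactuated bus is nonlinear.*

1. *The coherence classes form the coarsest equitable partition, and coherent buses have equal voltage deviations.*
2. *Two such equilibria with the same terminal voltages are equivalent if and only if their contractions along these partitions have the same capacitances, lines and shifted loads, up to renumbering the unactuated buses.*
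3. *If all loads are ZIP loads, the contractions of equivalent equilibria also have the same parameters $g_k,j_k,P_k$ and the same absolute bus voltages.*

*Proof.* By (15), the range of $S$ is invariant under $C^{-1}Y(s)$ for all large $s$. By (20), it is invariant under $C^{-1}G$ and every $C^{-1}\mathcal L_\tau$.

Let $\mathcal L=\sum_\tau\mathcal L_\tau$. The matrix $C^{-1}\mathcal L$ is self-adjoint for the inner product $w^TCw$, and its kernel is spanned by $\mathbf 1$. The orthogonal projection of $\mathbf 1$ onto the range of $S$ therefore lies in this kernel. It is nonzero, since the columns of $S$ are nonnegative. Hence $\mathbf 1$ lies in the range of $S$, and each column of $S$ is constant on its class. The invariance properties and (16) now show that the coherence partition is equitable.

Conversely, take any equitable partition and a trajectory of its contraction from zero deviation. Give each bus the voltage deviation of its class, and each line the current that results. By Definition 13, the equation of bus $k\in K$ is $C_k/\sum_{l\in K}C_l$ times the equation of its class. We thus obtain the trajectory of $\Sigma$. The buses within each class are therefore coherent. This proves 1) and the sufficiency in 2).

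For necessity, let $Y_{\rm c}$ and $Y_{\rm c}^\circ$ be the admittance matrices of the contractions. They differ from the normal forms only through the column scalings in Definition 10. Theorem 11 gives $Y_{\rm c}^\circ=DY_{\rm c}D$, where $D$ is positive, diagonal and equal to $1$ at the terminals.

Evaluating the strictly proper parts at $s=0$ gives $\mathcal L^\circ_{\rm c}=D\mathcal L_{\rm c}D$. Both Laplacians have the kernel spanned by $\mathbf 1$, so $D=I$. The two contractions thus have the same admittance matrix and the same nonlinear load parts. The partial fractions in (20) give 2).

For 3), a ZIP load with $P_k\ne0$ satisfies

$$\hat v_k=-3\tilde I_k''(0)/\tilde I_k'''(0). \tag{21}$$

Coherent buses therefore have the same $\hat v_k$, and the contraction is a ZIP microgrid at equilibrium. Its unactuated equilibrium voltages follow from (21), and its terminal voltages are given. Next, $P_k=\hat v_k^3\tilde I_k''(0)/2$ and $g_k=\tilde I_k'(0)+P_k/\hat v_k^2$. Finally, $j_k$ follows from the current balance at equilibrium. ∎

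**Remark 3** (Computing the reduction). The partition is found by the usual refinement procedure, cf. [16]. Start by separating the terminals and grouping the other buses by $\tilde I_k/C_k$. Then repeatedly split the classes according to the numbers $(\mathcal L_\tau\mathbf 1_J)_k/C_k$. Every equitable partition refines each iterate, so the coarsest one is reached in at most as many rounds as there are buses. If the contraction has $N_{\rm c}$ buses, Theorem 12 and (20) give

$$\delta=N_{\rm c}+\sum_\tau\operatorname{rank}\mathcal L_{{\rm c},\tau}. \tag{22}$$

**Remark 4** (Unactuated voltages). One terminal suffices in Theorem 14. Under part 3), its exact response determines the highest and lowest bus voltage along every trajectory from the equilibrium. If the ratios $P_k/C_k$ of the unactuated buses are distinct, the contraction merges no buses.

## VI. Examples

We illustrate the results on two networks with equal capacitances, equal inductive lines, one terminal and ZIP loads with $P_k\ne0$.

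### A. A Feeder with a Hidden Linear Mode

Consider a path of six buses with the terminal at Bus 2, and let the load slopes at the equilibrium be equal. The Laplacian has simple eigenvalues. Exactly one of its eigenvectors, namely $(1,0,-1,-1,0,1)^T$, vanishes at the terminal. The constant mode contributes one state to the linearised terminal response, and each of the four other visible modes contributes two. The linearised response thus has order 9.

The refinement in Remark 3 nevertheless separates all six buses. By (22), every exact nonlinear model has order at least $6+5=11$, however small the $P_k$ are. With linear loads, the hidden mode could be discarded although no buses are coherent. The constant power parts rule this out.

### B. A Symmetric Ring

Consider a ring of five buses with equal loads and the terminal at Bus 1, at an equilibrium that is symmetric about the terminal. The coherence classes are $\{1\}$, $\{2,5\}$ and $\{3,4\}$. The contraction is a three-bus feeder with halved line impedances and with doubled capacitances and loads at its unactuated buses. Its order 5 is minimal by (22).

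The line between Buses 3 and 4 does not affect the response from this equilibrium. From a generic initial state, however, Theorem 9 shows that five nonlinear buses are needed.

## VII. Conclusion

In this paper, we classified the exact terminal equivalents of DC microgrids with bus capacitors and with affine or non-exceptional analytic loads. From an equilibrium, Kron elimination and aggregation of coherent buses produce a complete invariant, which also gives the least order of an exact model. From a generic state, no nonlinear bus can be removed. The decision in [3] to retain the nonlinear unactuated buses is therefore necessary for a network model that is exact for all initial states.

Open questions include the exceptional loads, buses without capacitance, and error bounds for approximately coherent buses and noisy data.

## Appendix A: Proofs

*Proof of Proposition 3.* Let $V$ be the space and $d$ its dimension. Since $[1,X]=X'$, the space $V$ is closed under differentiation. It is therefore the solution space of a linear differential equation of order $d$ with constant coefficients. This equation has no zeroth-order term, because $1\in V$.

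At any point, the nonzero elements of $V$ vanish to exactly the orders $0,\dots,d-1$. For $d\ge2$, the bracket of elements of orders $d-2$ and $d-1$ has order $2d-4$. Hence $d\le3$.

If $d\le2$, then $f'''=pf''$ for a constant $p$, and so $f''''=p^2f''$.

If $d=3$, write the equation as $X'''+pX''+qX'=0$. In a local coordinate $\lambda$, it has solutions

$$X_1=\lambda+O(\lambda^3),\qquad X_2=\lambda^2-\tfrac p3\lambda^3+O(\lambda^4).$$

Their bracket is $\lambda^2-\tfrac{2p}3\lambda^3+O(\lambda^4)$. It lies in $V$ and has the same initial data as $X_2$, so it equals $X_2$. Thus $p=0$, and taking $X=f'$ gives $f''''=-qf''$. ∎

*Proof of Proposition 7.* Write $Y=\Delta-W$, where $\Delta$ is the diagonal part. Then $\Delta_{kk}=sC_k+O(1)$, and $W_{kl}$ is the sum of $1/(R_e+sL_e)$ over the lines joining $k$ and $l$. For large real $s$,

$$Y^{-1}=\sum_{r\ge0}(\Delta^{-1}W)^r\Delta^{-1}.$$

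Each entry is a sum of positive contributions from the walks between two buses. Since the network is connected, every entry is positive.

A walk of length $r$ contributes $\gamma s^{-m}(1+O(1/s))$, where $\gamma>0$ and $m\ge r+1$ depend only on $C$, $R$ and $L$. All walks of length at least $r$ together contribute $O(s^{-r-1})$. The leading term is therefore a finite sum of positive terms that do not depend on $G$. ∎
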